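# Short Proofs on the Sizes of Learnable Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fortnow, Freivalds, Gasarch, Kummer, Kurtz, Smith and Stephan located the points in the hierarchy of inductive inference at which learnable sets stop being small in effective measure or category. They also showed that learnable sets have large complements. We give a shorter, self-contained proof of these results. Their two principal lower bounds rest on a quantitative lemma about martingales. We need no such lemma: one bound comes from adding a fixed martingale to the opponent's, and the other from the convergence of a monotone sequence. Their algorithm for betting with a team of learners becomes a single selection rule.

## 1 Introduction

Every learnable set of recursive functions is countable, so classical measure and category regard all of them as negligible. The effective versions of these notions can tell them apart. Fortnow et al. [FFG+98] worked out the resulting picture. They spread it over several statements, and we take their main theorem to be the conjunction of the following three, in the notation of Section 2.

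1. Every set in $PEX$ is effectively meager and has recursive measure zero. Some set in $EX_0$ has neither property. (Their 3.1, 3.2, 4.3 and 4.4.)

2. If $2a>b$, every set in $[a,b]EX_0^*$ has partial recursive measure zero. Some set in $EX_1$ does not, and this set lies in $[a,b]EX_0$ whenever $2a\le b$. (Their 5.1, 5.3 and 5.4.)

3. If a reasonable inference class does not contain $REC_{0,1}$, then none of its members has a complement that is effectively meager or of partial recursive measure zero. The same conclusion holds for $PEX$, $EX$ and $BC$ with teams, anomalies and bounded mind changes, apart from the versions of $BC^*$. (Their 6.7 and 6.8.)

We prove all three. The first already has a short proof, and we essentially repeat it. The simplifications concern the other two.

In [FFG+98] the large set in $EX_1$ is defined by exponential bounds on runs of ones. A five-part lemma estimates how long a martingale can force a run to continue, and a stage construction matches these estimates against a summable series of allowances. We instead let the learner change its mind when one fixed martingale exceeds 3. Playing against the sum of that martingale and a small multiple of the opponent's then defeats the opponent and avoids the mind change at once.

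The same five-part lemma underlies the result on complements. There we use only that a gambler who never gains must place bets that tend to zero. For teams, we replace an eight-step algorithm that cancels and revives programs by the rule "consult the $a$ programs with the fewest visible errors." We also make one repair. The concrete classes in item 3 are treated in [FFG+98] by asserting that all of them are reasonable. This fails when anomalies are allowed (see the Appendix), so we treat them directly.

Several ingredients are old. Following a path on which a martingale does not increase, and adding scaled martingales in order to defeat them together, are standard in constructions of recursively random sequences; see [Sch71, MM04, Bau15]. From [FFG+98] we keep the use of self-describing and eventually constant functions, the intersection of two majorities, and the tree built by making a gambler lose until branching is cheap. Such a tree can also be obtained from the block coding of Merkle and Mihailović [MM04]; see [Bau15, Lemma 2]. That route needs growing blocks, a convergent product of allowances, and control of the capital inside the blocks. Belot [Bel20] extends the category result for $PEX$ to weaker kinds of prediction. We know of no other simplification of items 2 and 3.

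## 2 Technical Preliminaries

The definitions are those of [FFG+98]. The only result we use without proof, beyond routine manipulation of programs, is Kleene's recursion theorem.

**Notation 2.1**

1. Strings are binary, and $\lambda$ is the empty string. The *children* of $\sigma$ are $\sigma0$ and $\sigma1$.
2. We write $\sqsubseteq$ for "is a prefix of" and $\sqsubset$ for "is a proper prefix of." Functions $f:\mathbb N\to\{0,1\}$ are identified with infinite sequences.
3. $REC_{0,1}$ is the set of recursive such functions, and $\varphi_0,\varphi_1,\dots$ is an acceptable numbering of the partial recursive 0-1 valued functions.
4. $\varphi=^k f$ means that $\varphi$ is undefined or differs from $f$ on at most $k$ arguments. For $k=*$ read "finitely many."

### 2.1 Measure and Category

**Definition 2.2** A *martingale* is a partial map $m$ from strings to nonnegative rationals with the following property. If $m$ is defined at a child of $\sigma$, then it is defined at $\sigma$ and at both children, and
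$$2m(\sigma)=m(\sigma0)+m(\sigma1).$$
It *wins on* $f$ if it is defined on all prefixes of $f$ and unbounded on them. We write $\mu_P(S)=0$ if one partial recursive martingale wins on every member of $S$, and $\mu_R(S)=0$ if a total recursive one does.

**Definition 2.3** A *strategy* is a map $s$ on strings with $\sigma\sqsubset s(\sigma)$. An *outcome* of $s$ is the limit of any chain
$$\sigma_0\sqsubset s(\sigma_0)\sqsubset\sigma_1\sqsubset s(\sigma_1)\sqsubset\cdots.$$
A set $S$ is *effectively meager* if some recursive strategy has no outcome in $S$.

This is the Banach-Mazur game, with $s$ playing second. It is equivalent to Mehlhorn's definition [Mel73]; see [FFG+98, Section 2.1].

### 2.2 Learning Theory

**Definition 2.4** A *machine* $M$ is a recursive map from strings to programs or the symbol "?" (no guess yet). We may assume that once it has guessed, it repeats its latest guess until it makes a new one. Let $k\in\mathbb N\cup\{*\}$.

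1. $M$ *$BC^k$-learns* $f$ if $\varphi_{M(\sigma)}=^k f$ for almost all $\sigma\sqsubset f$.
2. $M$ *$EX^k$-learns* $f$ if, in addition, its guesses on $f$ converge.
3. $PEX^k$ is $EX^k$ restricted to machines that output only total programs.

A subscript $n$ allows at most $n$ changes from one guess to another, and the subscript $*$ imposes no bound. The defaults are $k=0$ and $n=*$.

**Definition 2.5** For such a criterion $\mathcal I$ and $1\le a\le b$, a set $S\subseteq REC_{0,1}$ is in $[a,b]\mathcal I$ if there are $b$ machines such that each $f\in S$ is $\mathcal I$-learned by at least $a$ of them. We write $\mathcal I$ for $[1,1]\mathcal I$. In general, an *inference class* is a family of subsets of $REC_{0,1}$ that is closed under taking subsets.

The set of *self-describing functions* is
$$S_1=\{f\in REC_{0,1}:\ 1^e0\sqsubset f\text{ and }\varphi_e=f\text{ for some }e\}.$$
It is in $EX_0$, since a machine can wait for $1^e0$ and guess $e$.

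**Fact 2.6** *If the sequences $F_e$ are recursive uniformly in $e$, and $1^e0\sqsubset F_e$ for all $e$, then some $F_e$ is in $S_1$.*

Indeed, the recursion theorem [Rog67] gives an $e$ with $\varphi_e=F_e$.

## 3 Category of Inferable Classes

For effective category the boundary lies between $PEX$ and $EX_0$. Both arguments are from [FFG+98].

**Theorem 3.1** *If $S\in PEX$ then $S$ is effectively meager.*

**Proof:** Let $M$ learn $S$. Put $p(\sigma)=\varphi_{M(\sigma)}(|\sigma|)$, or $p(\sigma)=0$ if $M$ has not yet guessed. Then $p$ is total recursive, and on each $f\in S$ it predicts almost every bit correctly. It errs infinitely often on every outcome of the strategy that appends the bit $1-p(\sigma)$ to $\sigma$. ∎

**Theorem 3.2** *The set $S_1\in EX_0$ is not effectively meager.*

**Proof:** Given a recursive strategy $s$, let $F_e$ be its outcome for $\sigma_0=1^e0$ and $\sigma_{n+1}=s(\sigma_n)0$. By Fact 2.6 some $F_e$ is in $S_1$. ∎

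## 4 Recursive Measure

Recursive measure has the same boundary. We isolate the two devices in the proof because both are used again.

**Lemma 4.1** *Let $P$ be a partial recursive map sending strings $\sigma$ to forecasts $(x,v)$, where $x\ge|\sigma|$ and $v\in\{0,1\}$. Suppose that for every $f\in S$, the map $P$ is defined on all prefixes of $f$, and almost all of these prefixes yield a forecast with $f(x)=v$. Then $\mu_P(S)=0$. If $P$ is total then $\mu_R(S)=0$.*

**Proof:** Start at $\lambda$ with capital 1. Apply $P$ to the current string to get $(x,v)$, and leave the capital unchanged until position $x$. There multiply it by $3/2$ if the bit is $v$ and by $1/2$ otherwise. Then repeat. This defines a partial recursive martingale, which is total if $P$ is. On $f\in S$ it places infinitely many bets and wins almost all of them. ∎

**Theorem 4.2** *Every $S\in PEX$ satisfies $\mu_R(S)=0$.*

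**Proof:** Apply Lemma 4.1 to $P(\sigma)=(|\sigma|,p(\sigma))$, with $p$ as in Theorem 3.1. ∎

**Definition 4.3** The *low path* of a martingale $m$ from $\sigma$ starts at $\sigma$ and always moves to the child with the smaller value of $m$, taking 0 in a tie. It continues as long as these values are defined.

By the martingale equation, $m$ never increases along its low path.

**Theorem 4.4** *The set $S_1\in EX_0$ satisfies $\mu_R(S_1)\ne0$.*

**Proof:** Given a total recursive martingale $m$, let $F_e$ be its low path from $1^e0$. Then $m$ is bounded on each $F_e$, and by Fact 2.6 some $F_e$ is in $S_1$. ∎

## 5 Partial Recursive Measure

For partial martingales the boundary moves to the first mind change. We begin with the small side. The case $a=b=1$ of the next theorem covers $EX_0$.

**Theorem 5.1** *If $2a>b$ and $S\in[a,b]EX_0^*$, then $\mu_P(S)=0$.*

**Proof:** Make each machine of the team keep its first guess forever. This does not affect any machine on a function that it learns. On input $\sigma$, give each machine that has guessed a *score*: the number of $x<|\sigma|$ on which its program halts within $|\sigma|$ steps with a value other than $\sigma(x)$.

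If fewer than $a$ machines have guessed, let $P(\sigma)=(|\sigma|,0)$. Otherwise select the $a$ machines with the lowest scores, breaking ties by index. Dovetail their programs on all $x\ge|\sigma|$, and let $P(\sigma)$ be the argument and value of the first computation that halts.

Fix $f\in S$. At least $a$ machines learn $f$. Since $2a>b$, every selection includes one of them, and its program halts on almost all arguments. So $P$ is defined on every prefix of $f$.

Along $f$, each score tends to the number of arguments on which the program halts with a wrong value. This limit is finite for at least $a$ machines. Hence a machine whose limit is infinite is selected only finitely often. The remaining programs give no wrong values beyond some point. So almost all forecasts are correct, and Lemma 4.1 applies. ∎

**Theorem 5.2** *Some $S\in EX_1$ satisfies $\mu_P(S)\neq0$.*

**Proof:** Let $w$ be the martingale given by
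$$w(\lambda)=1,\qquad w(\sigma0)=\tfrac32w(\sigma),\qquad w(\sigma1)=\tfrac12w(\sigma).$$
Call a string or sequence *quiet* if $w\le3$ on all its prefixes, and put
$$S=\{f\in S_1: f\text{ is quiet}\}\ \cup\ \{\sigma0^\omega:\sigma\text{ is quiet}\}.$$

To learn $S$, guess $e$ while the input is quiet and begins with $1^e0$. If the input stops being quiet, first at $\tau$, switch for good to a program for $\tau0^\omega$. This learns the first part of $S$. On $\sigma0^\omega$ with $\sigma$ quiet, $w$ is unbounded, so $\tau$ exists and extends $\sigma$. The last guess is then correct. Thus $S\in EX_1$.

Suppose a partial recursive martingale $m$ wins on every member of $S$. If $\sigma$ is quiet then $\sigma0^\omega\in S$, so $m$ is defined at $\sigma$ and at both its children. Each $1^e0$ is quiet and has $w(1^e0)\le3/2$. Hence the martingale
$$h_e=w+\frac{m}{1+m(1^e0)}$$
satisfies $h_e(1^e0)<3$. Let $F_e$ be its low path from $1^e0$.

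At a quiet string this path can take another step. The string it reaches is again quiet, because $w\le h_e\le h_e(1^e0)<3$ there. So $F_e$ is infinite, quiet, and recursive uniformly in $e$. By Fact 2.6 some $F_e$ is in $S_1$, and therefore in $S$. But $h_e$ is bounded on $F_e$, and hence so is $m$. This is a contradiction. ∎

**Corollary 5.3** *If $2a\le b$, some $S\in[a,b]EX_0$ satisfies $\mu_P(S)\ne0$.*

**Proof:** Take the set and learner of Theorem 5.2. Let $a$ machines output only its first guess, and let $a$ others output only its second guess, if there is one. ∎

## 6 Complements of Learnable Sets Are Large

We now turn to the functions that a learner misses. As in [FFG+98], we show that a small set avoids a whole recursive tree, and that the recursive branches of such a tree cannot all be learned.

**Definition 6.1** A *recursive tree* is a recursive map $T$ on strings such that $T(\alpha0)$ and $T(\alpha1)$ are always incompatible extensions of $T(\alpha)$. For $g\in\{0,1\}^\omega$, the *branch* $T[g]$ is the limit of the strings $T(\alpha)$ with $\alpha\sqsubset g$. Put $T[S]=\{T[g]:g\in S\}$. An inference class $\mathcal I$ is *reasonable* if
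$$S\in\mathcal I\iff T[S]\in\mathcal I$$
for every recursive tree $T$ and every $S\subseteq REC_{0,1}$.

**Lemma 6.2** *If $C$ is effectively meager or $\mu_P(C)=0$, then some recursive tree has no branch in $C$.*

**Proof:** In each case we choose a root $\rho$ and a computable extension map $s$, and set
$$T(\lambda)=\rho,\qquad T(\alpha v)=s(T(\alpha))\,v\quad(v=0,1).$$

If $C$ is effectively meager, let $\rho=\lambda$ and let $s$ be a strategy witnessing this. Every branch is an outcome of $s$, and so lies outside $C$.

Now let a partial recursive martingale $m$ win on every member of $C$. If $m$ is undefined at some string, take that string as $\rho$ and let $s$ be the identity. Then $m$ wins on no branch.

Otherwise $m$ is total. Call a string *safe* if $m<m(\lambda)+1$ on all its prefixes. Let $\sigma_0,\sigma_1,\dots$ be the low path from a safe string $\sigma$. The values $m(\sigma_n)$ are nonincreasing and nonnegative, so they converge to some $L<m(\lambda)+1$. The value at the child of $\sigma_n$ off the path is
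$$2m(\sigma_n)-m(\sigma_{n+1}),$$
which also tends to $L$. Hence some $\sigma_n$ has two safe children, and we let $s(\sigma)$ be the first such $\sigma_n$. With $\rho=\lambda$, every $T(\alpha)$ is defined and safe. So $m$ is bounded on every branch. ∎

**Theorem 6.3** *Suppose that $\mathcal I$ is reasonable and $S\in\mathcal I$. If $REC_{0,1}-S$ is effectively meager or $\mu_P(REC_{0,1}-S)=0$, then $REC_{0,1}\in\mathcal I$.*

**Proof:** Lemma 6.2 gives a recursive tree $T$ with $T[REC_{0,1}]\subseteq S$. So $T[REC_{0,1}]\in\mathcal I$, and reasonableness gives $REC_{0,1}\in\mathcal I$. ∎

For the concrete classes we do not assume reasonableness. Instead we carry out, inside the tree, the classical diagonalization against $BC$-learners and their teams (compare [CS83, Dal83]).

**Theorem 6.4** *Let $\mathcal I\in\{PEX,EX,BC\}$, $1\le a\le b$ and $n,k\in\mathbb N\cup\{*\}$, with $(\mathcal I,k)\ne(BC,*)$. For every $S\in[a,b]\mathcal I_n^k$, the set $REC_{0,1}-S$ is neither effectively meager nor of partial recursive measure zero.*

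**Proof:** An $EX^*$-learner becomes a $BC$-learner if each guess is overwritten with the data seen so far [CS83]. So we may assume that $k$ is finite and that $S\in[1,b]BC^k$ via $M_1,\dots,M_b$. By Lemma 6.2 it suffices to find, on an arbitrary recursive tree $T$, a recursive branch that no $M_i$ learns.

Say that $\gamma$ *refutes $M_i$ above* $\alpha$ if, for some $\beta$ with $\alpha\sqsubseteq\beta\sqsubseteq\gamma$, the program $M_i(T(\beta))$ halts and contradicts $T(\gamma)$ on more than $k$ arguments. This relation is recursively enumerable. Let $R(\alpha)$ be the set of $i$ for which such a $\gamma$ exists.

We claim that if $M_i$ learns $T[g]$ and $\alpha\sqsubset g$, then $i\in R(\alpha)$. For some $\beta$ with $\alpha\sqsubseteq\beta\sqsubset g$, the program $M_i(T(\beta))$ halts on almost all arguments. For any $\gamma$, the strings $T(\gamma0)$ and $T(\gamma1)$ differ at a position $x\ge|T(\gamma)|$. If $\gamma\sqsupseteq\beta$ is long enough, one of them therefore contradicts the program at $x$. Making $k+1$ such choices in succession gives a refutation, which proves the claim.

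The finite set $R(\alpha)$ can only shrink as $\alpha$ is extended. So fix $\alpha_0$ such that $R$ is constant on its extensions. Starting from $\alpha_0$, repeat the following forever. Append a 0; then, for each $i\in R(\alpha_0)$ in turn, search for a string refuting $M_i$ above the current string, and move to it.

Every search succeeds, so the limit $g$ is recursive. By the claim, no $M_i$ with $i\notin R(\alpha_0)$ learns $T[g]$. Each of the other machines outputs programs with more than $k$ errors on arbitrarily long prefixes of $T[g]$, so it fails too. ∎

## 7 Conclusions and Open Problems

All the martingale lower bounds of [FFG+98] come from the low path. For recursive measure one follows the low path of the opponent. For one mind change one follows the low path of $w$ plus a multiple of the opponent. For complements one leaves the low path once the bets have become small.

The questions raised in [FFG+98] about PAC-learning and learning via queries are not addressed here.

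## 8 Appendix

The following example shows that the classes of Theorem 6.4 are not all reasonable, contrary to the remark after Definition 6.4 in [FFG+98].

**Theorem 8.1** *The class $EX_0^1$ is not reasonable.*

**Proof:** Let $S$ consist of the functions that take the value 1 at most once. Guessing the zero function shows that $S\in EX_0^1$. Let $T$ repeat every bit three times. A machine that $EX_0^1$-learns $T[S]$ must output, on some $0^n$, a program $e$ with $\varphi_e=^1 0^\omega$. It is then committed to $e$ on $0^{3n}1110^\omega\in T[S]$, where $\varphi_e$ makes at least two errors. ∎

The example violates the implication from $S\in\mathcal I$ to $T[S]\in\mathcal I$. It affects only the derivation of Corollary 6.8 in [FFG+98], whose statement is Theorem 6.4 above.
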